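\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\R{{\mathbf R}}\def\C{{\mathbf C}}\def\Z{{\mathbf Z}}\def\TT{{\mathbf T}}
\def\bK{{\mathbf K}}\def\E{{\mathbf E}}
\def\X{{\cal X}}\def\cK{{\cal K}}\def\cT{{\cal T}}\def\cF{{\cal F}}
\def\cL{{\cal L}}\def\cD{{\cal D}}\def\cA{{\cal A}}
\def\ii{{\rm i}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\ex}{ex}\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\def\qed{\hfill$\square$\par\smallskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1$^o$.}}
\newcommand{\obs}[1]{\par\medskip\noindent{\bf #1.}}

\title{Quintic Monotone Vector Fields Close to the Identity Can Require Conic Representations of Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
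\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski showed that a monotone variational inequality can be passed to a conic solver once its operator has a conic representation, and gave small representations of affine operators. We show that this cannot be extended to small polynomial perturbations of the identity. For every $\delta\in(0,1)$ and all large $N$ there is a polynomial of degree six, with $O_\delta(N)$ monomials and with Hessian between $(1-\delta)I$ and $(1+\delta)I$ on $[-1,1]^N$, whose gradient field on this cube behaves as follows. Ignoring its nonlinear terms gives a representation of size $O(N)$ with error $2\delta^2N$ in the dual gap. The smallest representation with error $\gamma\delta^2N$, where $\gamma>0$ is an absolute constant, has size $2^{\Theta_\delta(N)}$. The lower bound allows Lorentz and semidefinite cones of all dimensions together with arbitrary cones of fixed dimension. It also holds for the epigraph of the polynomial.
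\end{abstract}

\section{Introduction}
To solve a convex problem with a conic solver, one must first describe it by conic constraints. Juditsky and Nemirovski \cite{JN} defined such descriptions for monotone vector fields and convex-concave functions, and developed a calculus for them. Among their raw materials are affine monotone fields, which need a single Lorentz cone, and univariate monotone rational fields, which need a semidefinite one. The next class one would like to add consists of multivariate polynomial fields of fixed degree, at least the well conditioned ones.

For well conditioned potential fields, existence is not the obstacle. Some convex semialgebraic sets have no semidefinite representation \cite{Sch}. However, by Helton and Nie \cite{HN}, a polynomial with positive definite Hessian on a cube has one, and \cite[Section 4.3.1]{JN} converts it into a representation of the gradient field. What matters is the size. Here one might be optimistic, since the definition in \cite{JN} asks only for {\sl some} convex set squeezed between two given ones, and since in computations an approximate representation would do.

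The published lower bounds for smooth convex bodies that we know of use dimension or algebraic degree \cite{FS}, and are far from exponential for polynomials of fixed degree. Much more is known in combinatorial optimization. Lee, Raghavendra and Steurer \cite{LRS} proved superpolynomial bounds for semidefinite formulations. Exponential or nearly exponential bounds were recently obtained for perfect matching \cite{OAI}, for constraint satisfaction by Kothari and Lin \cite{KL}, and for several approximation problems by Pelleriti and Pokutta \cite{PP}. There the difficulty comes from a discrete family of solutions and objectives. In our setting the domain is a cube, the field is a sparse polynomial, and a few gradient steps solve the problem.

Our goal is to show that even then conic representations can be as large as exhaustive search. We construct a field of degree five whose Jacobian is within $\delta$ of the identity. Representations of subexponential size approximate it, up to an absolute constant factor, no better than the one which discards its nonlinear part. Both the accuracy threshold and the exponential order of the size are sharp. The example is obtained by a random choice, and we do not know whether degree five can be lowered.

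The main new ingredient is a ``pseudo-coupling'' of two points of the cube. To every small conic program it looks like a probability distribution under which the points are close, while their images under a Lipschitz map are far apart. We build it from a Fourier multiplier involving the median of five frequencies, and control its norm by an orthogonal decomposition. The surrounding tools are borrowed: slack factorization from \cite{Yan,GPT}, the separation scheme from \cite{LRS}, closures and pairwise independence from \cite{BGMT,BCK,KMOW}, the positivity argument from \cite{Gri,Scho}, and the use of noise from \cite{KL,PP}.

Section \ref{main} states the result and reduces it to the existence of a separating functional. The polynomial is defined in Section \ref{poly} and the functional in Section \ref{sep}. Two longer verifications are placed in the appendices.

\section{Preliminaries}
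Throughout, $\X=[-1,1]^N$, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell_1$-norm, and $\|\cdot\|$ is the spectral norm.

\smallskip\noindent$\bullet$ Let $\cK_k$ be the family of finite direct products of semidefinite cones, Lorentz cones, and {\sl arbitrary} regular (closed, convex, pointed, solid) cones of dimension at most $k$. Thus $\cK_3$ contains the exponential and power cones and their duals. A {\sl $\cK_k$-representation} of a set is its description as $\{z:\exists u:\cA(z,u)\in\bK\}$ with $\cA$ affine and $\bK\in\cK_k$. Its {\sl size} is $\dim\bK$. The coefficients are arbitrary reals.

\smallskip\noindent$\bullet$ For a continuous monotone field $F:\X\to\R^N$ put, as in \cite{JN},
$$
\cF[F,\X]=\{[t;g;x]:\ x\in\X,\ t-\langle g,y\rangle-\langle F(y),x-y\rangle\geq0\ \ \forall y\in\X\}.
$$
This is the epigraph, over $x\in\X$, of the Fitzpatrick function \cite{Fi}. For $\epsilon\geq0$, an {\sl $\epsilon$-representation} of $(F,\X)$ is a representation of a set $\cT$ such that
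\begin{equation}\label{rep}
\{[\langle F(x),x\rangle+\epsilon;F(x);x]:x\in\X\}\subset\cT\subset\cF[F,\X].
\end{equation}
Representations and almost representations in the sense of \cite{JN} are $\epsilon$-representations for every $\epsilon>0$. The parameter $\epsilon$ is the accuracy of the resulting reduction, cf.\ \cite[Proposition 4.1]{JN}. For every $h\in\R^N$, the system
$$[t;g;x]\in\cT,\qquad t+\langle h,x\rangle+|g+h|_1\leq\epsilon$$
is feasible, and each of its solutions has dual gap $\max_{y\in\X}\langle F(y)+h,x-y\rangle\leq\epsilon$.

\smallskip\noindent$\bullet$ The torus $\TT^n=(\R/2\pi\Z)^n$ carries the uniform probability measure, with $L^p$-norms $\|\cdot\|_p$. All functions are Borel. We write $u=\sum_Su_S$ for the Hoeffding decomposition: $u_S$ collects the harmonics $e_\alpha(\theta)=e^{\ii\alpha\cdot\theta}$ with $\supp\alpha=S$. The {\sl order} of $u$ is the largest $|S|$ with $u_S\neq0$. The noise operator
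$$T_tu=\sum_Se^{-t|S|}u_S$$
averages $u$ over resampling each coordinate independently with probability $1-e^{-t}$. A {\sl kernel} is a finite sum of functions $(u\otimes v)(\theta,\theta')=u(\theta)v(\theta')$ with $u,v$ real and bounded.

\begin{lemma}\label{approx}
For every $\tau\in(0,1]$ there are $c>0$ and $d_0$ such that the following holds for all $d\geq d_0$ and all $n,r$. If $A$ is an $r\times r$ matrix function on $\TT^n$ with $0\preceq A\preceq I$, then there are functions $g_1,\dots,g_r\in L^4$ of order at most $d$, with values in a separable real Hilbert space, such that
$$\|T_\tau A_{pq}-\langle g_p,g_q\rangle\|_2\leq e^{-cd}\quad\hbox{for all }p,q.$$
\end{lemma}
Factorizations of this kind on the Boolean cube are due to \cite{KL}, and \cite{PP} contains an approximation theorem with an exponent linear in $d$. We claim no novelty for the lemma. Appendix \ref{appB} proves it in the form we need.

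\section{Representing fields close to the identity}\label{main}
\subsection{Two simple representations}
Let $0<\delta<1$, and let $F$ be a smooth field with $F(0)=0$ and $\|F'-I\|\leq\delta$ on $\X$. Linear inequalities and Lorentz cones suffice for the next two observations.

\obs{3.1.A} {\sl $(F,\X)$ has a $2\delta^2N$-representation of size $O(N)$,} namely
$$x\in\X,\qquad |g-x|\leq\delta\sqrt N,\qquad t\geq\tfrac14|g+x|^2+\delta^2N.$$
\begin{quote}
Indeed, $\frac14|g+x|^2=\langle g,x\rangle+\frac14|g-x|^2$, which gives the first inclusion in (\ref{rep}). For the second, write $g-F(y)=x-y+e$ with $|e|\leq2\delta\sqrt N$. Then
$t-\langle g,y\rangle-\langle F(y),x-y\rangle\geq\delta^2N+|x-y|^2+\langle e,x-y\rangle\geq0$.
\end{quote}
This representation does not depend on $F$ at all.

\obs{3.1.B} {\sl For $\epsilon>0$, $(F,\X)$ has an $\epsilon$-representation of size $\lceil8N/\epsilon\rceil^N+O(N)$.}
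\begin{quote}
Indeed, impose $x\in\X$ and $|g|\leq2\sqrt N$. Then $t-\langle g,y\rangle-\langle F(y),x-y\rangle$ is $8\sqrt N$-Lipschitz in $y\in\X$. Split $\X$ into $\lceil8N/\epsilon\rceil^N$ equal cubes and require this function to be at least $\epsilon$ at their centers.
\end{quote}

\subsection{Main result}
\begin{theorem}\label{thm}
There is an absolute constant $\gamma\in(0,1)$ with the following property. For every $\delta\in(0,1)$ there are $c_\delta>0$ and $N_\delta$ such that for every $N\geq N_\delta$ there is a polynomial
$$f(x)=\tfrac12|x|^2+P(x),\qquad \|\nabla^2P\|\leq\delta\hbox{ on }\X,$$
where $P$ is a form of degree six with at most $N/c_\delta$ monomials, for which the following holds whenever $k\geq1$ and $0\leq\epsilon\leq\gamma\delta^2N$.
\begin{itemize}
\item[\rm(i)] Every $\epsilon$-representation of $(\nabla f,\X)$ on a cone from $\cK_k$ has size at least $\exp(c_\delta N/k)$.
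\item[\rm(ii)] The same bound holds for every $\cK_k$-representation of a set which lies in $\{(x,t):x\in\X,\ t\geq f(x)\}$ and contains $(x,f(x)+\epsilon/2)$ for all $x\in\X$.
\end{itemize}
\end{theorem}

\paragraph{Discussion.} Fix $\delta$ and $k$. By 3.1.A, 3.1.B and the theorem, the smallest size jumps from $O(N)$ to $2^{\Theta(N)}$ as $\epsilon$ decreases from $2\delta^2N$ to $\gamma\delta^2N$.

The variational inequality with operator $\nabla f+h$ is itself easy. The iteration $x\mapsto{\rm Proj}_\X(-\nabla P(x)-h)$ is a $\delta$-contraction, costs $O_\delta(N)$ operations per step, and has dual gap at most $4\delta^jN$ after $j$ steps. For small $\delta$, three steps are therefore more accurate than the guarantee of any representation of subexponential size.

Saddle point representations are affected as well. Setting $y=0$ in a representation, in the sense of \cite[Section 3.1]{JN}, of $f(x)-f(y)$ on $\X\times\X$ and adding $2N+1$ inequalities produces a set as in (ii).

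\subsection{Main observation}
The theorem follows from the next statement, which is proved in Sections \ref{poly} and \ref{sep}.

\begin{proposition}\label{prop}
There is an absolute constant $\gamma\in(0,1)$ such that for every $\delta\in(0,1)$, some $c=c(\delta)>0$ and all large $N$, there exist a polynomial $f$ of the form described in Theorem \ref{thm}, a continuous map $x(\cdot):\TT^n\to\X$, and a linear functional $\cL$ on kernels with these properties:
\begin{itemize}
\item[\rm(a)] $\cL(1)=1$ and $|\cL(u\otimes v)|\leq\|u\|_2\|v\|_2$;
\item[\rm(b)] $\cL(\Tr A(\theta)B(\theta'))\geq-r^2e^{-cN}$ for all $r\times r$ matrix functions $0\preceq A,B\preceq I$;
\item[\rm(c)] $\cL(M)\leq-2\gamma\delta^2N$, where
$$M(\theta,\theta')=\langle\nabla f(x(\theta))-\nabla f(x(\theta')),\,x(\theta)-x(\theta')\rangle.$$
\end{itemize}
\end{proposition}

\noindent{\bf Proof of Theorem \ref{thm}.} Replace Lorentz cones by sections of semidefinite ones. This at most squares the size. Call the new size $s$. The $x$-projection of the feasible set is $\X$, which is bounded and full-dimensional, so $s\geq N$.

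\step1 Round $\theta$ and $\theta'$ to a finite grid, and let $\bar M$ be the resulting version of $M+\epsilon$. By (a) and (c), for large $N$ and a fine enough grid,
$$\cL(\bar M)\leq-1,\qquad 0\leq\bar M\leq\Lambda:=9N.$$

\step2 Restrict $\cA$ to the affine hull of the feasible set, and replace $\bK$ by its smallest face containing the image of that set. The constraint becomes strictly feasible. The new cone is a product of faces of the old factors, and faces of semidefinite cones are semidefinite cones. By conic duality, every affine function which is nonnegative on the feasible set equals there $\langle B,\cA(\cdot)\rangle+b$, with $B$ in the dual cone and $b\geq0$.

In case (i), apply this to $t-\langle g,y\rangle-\langle\nabla f(y),x-y\rangle$ with $y=x(\theta')$. Evaluate at a lift of the point in (\ref{rep}) with $x=x(\theta)$. The value is $\bar M(\theta,\theta')$. In case (ii), use $t-f(y)-\langle\nabla f(y),x-y\rangle$ and add the result to its transpose.

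In both cases $\bar M$ is a sum of at most $4s$ nonnegative kernels $M_j\leq\Lambda$. Each of them either is $\Tr A(\theta)B(\theta')$ with positive semidefinite $r\times r$ factors, $r\leq s$, or has rank at most $k'=\min(k,s)$.

\step3 Consider a term of the first type. We rescale it, cf.\ \cite{BDP}. Restrict to the sum of the ranges of the matrices $A(\theta)$, and let $\bar A$ maximize the determinant on their convex hull. Then $\Tr\bar A^{-1}A(\theta)\leq r$ and $\Tr\bar AB(\theta')\leq\Lambda$. After conjugation we may assume $A\preceq rI$ and $B\preceq\Lambda I$. By (b),
$$\cL(M_j)\geq-s^3\Lambda e^{-cN}.$$

\step4 Consider a term of the second type, and let $\lambda=1/(8s^2\Lambda)$. Its rows $M_j(\theta,\cdot)$ lie in a ball of radius $\Lambda$, for the uniform norm, in a space of dimension at most $k'$. Choose among them a $\lambda\Lambda$-net with at most $(3/\lambda)^k$ elements, and replace each row by a nearest one from the net.

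The result is a sum of at most $(3/\lambda)^k$ products $u\otimes v$ with $0\leq u\leq1$ and $0\leq v\leq\Lambda$. The error has rank at most $k'$ and entries at most $\lambda\Lambda$ in magnitude. In an Auerbach basis it is a sum of at most $k'$ products with $\|u\|_\infty\|v\|_\infty\leq\lambda\Lambda$. By (a) and (b),
$$\cL(M_j)\geq-(24s^2\Lambda)^k\Lambda e^{-cN}-1/(8s).$$

\step5 Summing over $j$ and using $\Lambda\leq9s$, we get $e^{cN}\leq72s^2(216s^3)^k$. For large $N$ the right hand side is at most $s^{7k}$, and the theorem follows.\qed

\section{The polynomial}\label{poly}
Let $\Delta,D,\nu$ be positive integers, and put
$$w=5\Delta,\qquad n=w\nu,\qquad m=Dn.$$
We call $1,\dots,n$ {\sl sites}. A {\sl design} consists of $m$ {\sl blocks} $B_1,\dots,B_m$ of $w$ sites each. Every block $B_\ell$ is split into a family $E_\ell$ of $\Delta$ disjoint quintuples, and every quintuple $e\in E_\ell$ carries a sign $b_e$. Quintuples from different blocks are treated as distinct. For a set $H$ of blocks, let $B(H)$ be their union and let
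$$\ex(H)=w|H|-|B(H)|.$$

Identify $\C$ with $\R^2$, and write $x\in\R^{3m}$ as $(\xi^1,\dots,\xi^D,\eta)$ with $\xi^j\in\C^n$ and $\eta\in\R^m$. Define
$$
G_\ell(\xi)={1\over\sqrt\Delta}\sum_{e\in E_\ell}b_e\,{\rm Im}\prod_{i\in e}\xi_i,\qquad
P_0(x)=\sum_{\ell=1}^m\eta_\ell\,G_\ell\Big({\xi^1+\dots+\xi^D\over D}\Big).
$$
This is a form of degree six with at most $16\Delta D^5m$ monomials.

\begin{proposition}\label{design}
There is an absolute constant $C_0$ such that for every $\Delta$ there are $D$ and $\sigma>0$ for which, for all large $\nu$, some design satisfies
\begin{align}
&\|\nabla^2P_0(x)\|\leq C_0\quad\hbox{for all }x\in[-1,1]^{3m},\label{hess}\\
&\ex(H)\leq\tfrac98|H|\quad\hbox{whenever }|H|\leq\sigma n.\label{expand}
\end{align}
\end{proposition}
The proof is in Appendix \ref{appA}. It is essential that $C_0$ does not depend on $\Delta$.

Our polynomial is $f(x)=\frac12|x|^2+\kappa P_0(x)$. Its parameters are chosen in the following order. Section \ref{block} defines an absolute constant $a\in(0,1)$, and we increase $C_0$ so that $C_0\geq4/a$. We put
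\begin{equation}\label{param}
\kappa=\delta/C_0,\qquad\tau=\kappa^2a^2/512,\qquad\gamma=a^2/(1024C_0^2).
\end{equation}
Then Section \ref{block} fixes $\Delta=\Delta(\tau)$, and Proposition \ref{design} supplies $D$ and $\sigma$. Finally, $\nu=\lfloor N/(3wD)\rfloor$, so that $N/4\leq m\leq N/3$ for large $N$. The remaining $N-3m$ variables enter $f$ only through $\frac12|x|^2$, and we set them to zero below.

\section{The separating functional}\label{sep}
Let $\rho=e^{-\tau}$, and let $p(\zeta)=\sum_{j\in\Z}\rho^{|j|}e^{\ii j\zeta}>0$ be the Poisson density on $\TT$. Let $\mu$ be the law of $(\theta,\theta')$, where $\theta'$ is uniform on $\TT^n$ and the increments $\theta_i-\theta_i'$ have density $p$ and are independent of each other and of $\theta'$. This law is symmetric and is a product over sites.

We first modify $\mu$ on one block so that $G_\ell$ changes substantially between the two points. The modification is invisible to anyone who sees one point and two coordinates of the other. Then we combine the blocks.

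\subsection{One block}\label{block}
\obs{5.1.A. Shifting a sum of five angles} For $\alpha\in\Z^5$ let $\med\alpha$ be the median of its entries, and put
$$p_t(\zeta)=\sum_{\alpha\in\Z^5}\rho^{|\alpha|_1}e^{\ii t\med\alpha}e^{-\ii\alpha\cdot\zeta},\qquad\zeta\in\TT^5,\ t\in\R.$$
This function is real, and $p_0(\zeta)=\prod_jp(\zeta_j)$. The median vanishes when three entries vanish, so $p_t$ and $p_0$ have the same two-dimensional marginals.

Let $\Psi$ be a smooth diffeomorphism of $\TT$ carrying the uniform law to the law with density $p$. Applying it coordinatewise, put
$$h_t(\omega)=p_t(\Psi(\omega))/p_0(\Psi(\omega))-1.$$
As $t\to0$, $h_t$ tends to zero uniformly with all its derivatives. Hence there is $t_*=t_*(\tau)>0$ such that for $|t|\leq t_*$ the Fourier coefficients satisfy
\begin{equation}\label{hhat}
\sum_\alpha|\widehat h_t(\alpha)|\leq1,\qquad\widehat h_t(\alpha)=0\ \hbox{ if }|\supp\alpha|\leq2.
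\end{equation}
In particular, $p_t$ is a probability density for these $t$.

\obs{5.1.B. A small rearrangement with a large effect} Let $\Gamma(\phi)=\Delta^{-1/2}\sum_{e=1}^\Delta\sin\phi_e$. {\sl There is an absolute constant $a\in(0,1)$ such that for large $\Delta=\Delta(\tau)$ there is a measure preserving map $\Phi(\phi)=\phi+t(\phi)$ of $\TT^\Delta$ with}
\begin{equation}\label{refl}
\max_e|t_e(\phi)|\leq t_*,\qquad\|\Gamma-\Gamma\circ\Phi\|_2\geq a.
\end{equation}
\begin{quote}
Indeed, write $\phi_e=2\pi{\cal N}(z_e)-\pi$, where ${\cal N}$ is the standard normal distribution function and the $z_e$ are independent standard normal variables. Put $Z=\Delta^{-1/2}\sum_ez_e$ and $a=\E[z_1\sin\phi_1]\in(0,1)$, so that $\E[\Gamma Z]=a$. Fix an absolute constant $z_*$ such that $Z_0=Z\,1_{|Z|\leq z_*}$ satisfies $\|Z-Z_0\|_2\leq a/2$.

Let $\Phi$ act by $z_e\mapsto z_e-2Z_0/\sqrt\Delta$. This is a reflection of a symmetric slab and the identity elsewhere. It preserves the measure and changes the sign of $Z_0$. Each $\phi_e$ moves by at most $2\sqrt{2\pi}\,z_*/\sqrt\Delta$, which is at most $t_*$ for large $\Delta$. Finally,
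$$\|\Gamma-\Gamma\circ\Phi\|_2\geq\E[(\Gamma-\Gamma\circ\Phi)Z_0]=2\E[\Gamma Z_0]\geq a.$$
\end{quote}

\obs{5.1.C. The weight of a block} For $e\in E_\ell$, let $\phi_e(\theta)$ be $\sum_{i\in e}\theta_i$, increased by $\pi$ when $b_e=-1$. Then $\phi(\theta)$ is uniform on $\TT^\Delta$ and $G_\ell(e^{\ii\theta})=\Gamma(\phi(\theta))$. Writing $\theta_e$ for the restriction of $\theta$ to $e$, put
$$W_\ell(\theta,\theta')=\prod_{e\in E_\ell}{p_{t_e}(\theta_e-\theta'_e)\over p_0(\theta_e-\theta'_e)}\geq0,\qquad t_e=t_e(\phi(\theta')).$$
{\sl For every set $I$ of at most two sites,}
\begin{equation}\label{hide}
\E_\mu[W_\ell\,|\,\theta',\theta_I]=1,\qquad\E_\mu[W_\ell\,|\,\theta,\theta'_I]=1.
\end{equation}
\begin{quote}
Indeed, the first identity holds for every $\theta'$ by 5.1.A. For the second, take frequencies $\alpha,\alpha'$ on $B_\ell$ with $|\supp\alpha'|\leq2$. Then $\E_\mu[W_\ell\,e_\alpha(\theta)e_{-\alpha'}(\theta')]$ equals
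$$\rho^{|\alpha|_1}\int\exp\Big\{\ii(\alpha-\alpha')\cdot\theta'+\ii\sum_et_e(\phi(\theta'))\med\alpha_e\Big\}d\theta'.$$
Translations of $\theta'$ which preserve $\phi$ show that the integral vanishes unless $\alpha-\alpha'$ is equal to a constant $j_e$ on each quintuple $e$. In that case $\med\alpha_e=j_e$, since $\alpha'_e$ has at least three zeros. The integrand is then $\pm\exp\{\ii j\cdot\Phi(\phi)\}$. As $\Phi$ preserves the measure, the integral is $0$ for $j\neq0$, and it is $1$ for $j=0$. The same Fourier coefficients arise when $W_\ell$ is replaced by $1$, which proves the identity.
\end{quote}

\subsection{Combining the blocks}
For a set $H$ of blocks, put $W_H=\prod_{\ell\in H}W_\ell$ and
$$(\cD_Hu)(\theta')=\E_\mu[W_H\,u(\theta)\,|\,\theta'].$$
Call $H$ {\sl small} if $|H|\leq\sigma n$. For a set $S$ of sites, call $H$ {\sl $S$-tight} if every block of $H$ has at least three sites which belong to $S$ or to another block of $H$. Unions of $S$-tight sets are $S$-tight. A site lying in $q\geq2$ blocks of $H$ contributes $q-1\geq q/2$ to $\ex(H)$. Therefore an $S$-tight set satisfies
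\begin{equation}\label{count}
3|H|\leq|S\cap B(H)|+2\ex(H).
\end{equation}
If it is also small, then $|H|\leq4|S|/3$ by (\ref{expand}).

Let $d=\lfloor\sigma n/8\rfloor$. For $|S|\leq2d$, small $S$-tight sets have at most $\sigma n/3$ blocks, so they are closed under unions. Denote the largest one by $\cl S$. It grows with $S$, and $\cl\emptyset=\emptyset$.

\obs{5.2.A. Removing blocks} If $H$ is not $S$-tight, some block $\ell\in H$ has at most two sites in $S\cup B(H\setminus\{\ell\})$. Integrating over its other sites and using (\ref{hide}), we see that removing $\ell$ does not change
\begin{itemize}
\item $\cD_Hu$, when $u$ depends only on the sites in $S$;
\item $\E_\mu[W_Hu(\theta)v(\theta')]$, when $v$ depends only on the sites in $S$.
\end{itemize}
Such a removal never touches an $S$-tight subset of $H$. This has two consequences. First, if $u$ depends only on $S$, $|S|\leq2d$, then $\cD_Hu=\cD_{\cl S}u$ for all small $H\supset\cl S$. Second, taking $S=\emptyset$, for small $H$ both marginals of $W_H\mu$ are uniform. Thus $\cD_H$ is a contraction of $L^2$.

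We define
\begin{equation}\label{defL}
\cD u=\sum_{|S|\leq2d}\cD_{\cl S}u_S,\qquad\cL(u\otimes v)=\int(\cD T_\tau u)\,v.
\end{equation}
By the first consequence, $\cD u=\cD_{\cl S}u$ whenever $u$ depends only on $S$ and $|S|\leq2d$.

\obs{5.2.B} {\sl $\cD$ is a contraction of $L^2$.}
\begin{quote}
Indeed, let $S=\supp\alpha$, $|S|\leq2d$, $H=\cl S$, and suppose that $e_{\alpha'}$ occurs in the Fourier expansion of $\cD_He_\alpha$. Put $S'=\supp\alpha'$. We claim that $S'$ determines $H$.

Remove blocks by the two rules of 5.2.A for as long as possible. The Fourier coefficient is unchanged, and we reach a set $H_0\subset H$ which is both $S$-tight and $S'$-tight. Since the coefficient is nonzero, $\alpha=\alpha'$ outside $B(H_0)$. Hence a set containing $H_0$ is $S$-tight if and only if it is $S'$-tight. In particular, $H$ is $S'$-tight. If $H'$ is $S'$-tight and $|H'|\leq\sigma n/2$, then $H'\cup H_0$ is small and $S$-tight, so $H'\subset H$. Thus $H$ is the largest $S'$-tight set with at most $\sigma n/2$ blocks, which proves the claim.

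Now let $u^H$ be the sum of those $u_S$, $|S|\leq 2d$, with $\cl S=H$. By the claim, the functions $\cD_Hu^H$ are mutually orthogonal. Therefore
$$\|\cD u\|_2^2=\sum_H\|\cD_Hu^H\|_2^2\leq\sum_H\|u^H\|_2^2\leq\|u\|_2^2.$$
\end{quote}

\obs{5.2.C} {\sl $\cD|u|^2\geq0$ for every trigonometric polynomial $u$ of order at most $d$.}
\begin{quote}
Indeed, fix $\theta'$ and substitute $\theta_i=\theta_i'+\Psi(\omega_i)$. Then $u$ has an absolutely convergent Fourier series in $\omega$, with frequencies supported on at most $d$ sites. For $|\supp\alpha|\leq2d$, the value of $\cD e^{\ii\alpha\cdot\omega}$ at $\theta'$ is
$$y(\alpha)=\int e^{\ii\alpha\cdot\omega}\prod_{\ell\in\cl\supp\alpha}\ \prod_{e\in E_\ell}(1+h_{t_e}(\omega_e))\,d\omega.$$
It suffices to show that the matrix $[y(\alpha-\alpha')]$, indexed by frequencies with at most $d$ nonzero entries, is positive semidefinite.

By (\ref{hhat}), $1+h_{t_e}(\omega_e)$ is the expectation of a random function $q_e(\alpha^e\cdot\omega)$. Here $\alpha^e$ is supported in $e$ and has at least three nonzero entries, and $q_e$ is either $1$ or a translate of $1+\cos$. Let $\beta_e$ be an angle drawn with density $q_e$. Make these choices independently for all quintuples of the design.

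Say that $\alpha$ is {\sl generated} if $\alpha=\sum_ej_e\alpha^e$ with integers $j_e$ such that the blocks carrying a nonzero $j_e$ form a small set. This set is $(\supp\alpha)$-tight, because a nonzero entry of $j_e\alpha^e$ can only be cancelled from another block. For $|\supp\alpha|\leq2d$ it therefore lies in $\cl\supp\alpha$ and has at most $\sigma n/3$ blocks. The coefficients are unique, since the difference of two choices generates $0$ and $\cl\emptyset=\emptyset$.

Put $\chi(\alpha)=\exp\{\ii\sum_ej_e\beta_e\}$ for generated $\alpha$, and $\chi(\alpha)=0$ otherwise. Expanding the $q_e$ in Fourier series gives $y(\alpha)=\E\chi(\alpha)$. On our index set, ``$\alpha-\alpha'$ is generated'' is an equivalence relation, because a union of two closures is small. Within a class containing $\alpha_0$ we have $\chi(\alpha-\alpha')=\chi(\alpha-\alpha_0)\overline{\chi(\alpha'-\alpha_0)}$. So $[\chi(\alpha-\alpha')]$ is block diagonal with positive semidefinite blocks, and its expectation is positive semidefinite.
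\end{quote}

\subsection{Proof of Proposition \ref{prop}}
\step1 Property (a) follows from (\ref{defL}) and 5.2.B. For (b), apply Lemma \ref{approx} to $A$, and let $Q=[\langle g_p,g_q\rangle]$. For $z\in\R^r$, the function $z^TQz$ is an $L^2$-limit of finite sums of squares of trigonometric polynomials of order at most $d$. To see this, project the $g_p$ onto finite-dimensional subspaces and take Fej\'er means. By 5.2.B and 5.2.C, $\cD Q\succeq0$ almost everywhere. Hence
$$\cL(\Tr A(\theta)B(\theta'))\geq-\sum_{p,q}\|T_\tau A_{pq}-Q_{pq}\|_2\geq-r^2e^{-cd}.$$
Since $d$ is proportional to $N$, this proves (b).

\step2 {\sl For large $N$ we have $\cl B_\ell=\{\ell\}$.} The closure contains $\ell$. Suppose its remaining part $H$ is nonempty. Then $H$ is $B_\ell$-tight, so (\ref{count}) and (\ref{expand}) give
$$3|H|\leq\ex(H\cup\{\ell\})+\ex(H)\leq\tfrac98(2|H|+1).$$
This forces $|H|=1$. But then $\ex(H)=0$ and the first inequality gives $3\leq9/4$, a contradiction.

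Consequently, on kernels depending only on the sites of $B_\ell$, the functional $\cL$ is a true expectation. One draws a pair from $W_\ell\mu$ and resamples each coordinate of its first member with probability $1-\rho$. Call the result $(\theta,\theta')$, and put $\xi=e^{\ii\theta}$, $\xi'=e^{\ii\theta'}$. Both marginals are uniform. By (\ref{hide}) and the definition of $p_t$,
\begin{equation}\label{means}
\E[\xi_i|\theta']=\rho^2\xi_i',\quad\E[\xi_i'|\theta]=\rho^2\xi_i,\quad
\E[G_\ell(\xi)|\theta']=\rho^{10}\,\Gamma(\Phi(\phi(\theta'))).
\end{equation}
As $\rho^{10}\geq1/4$, the last relation and (\ref{refl}) give
$$\E(G_\ell(\xi)-G_\ell(\xi'))^2\geq\rho^{10}\|\Gamma-\Gamma\circ\Phi\|_2^2\geq a^2/4.$$
Let $u_\ell(\theta)$ be the projection of $G_\ell(e^{\ii\theta})$ onto $[-8/a,8/a]$. Since $\E\Gamma^4\leq1$, this changes $G_\ell$ by at most $a/8$ in $L^2$. Therefore
\begin{equation}\label{move}
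\E(u_\ell(\theta)-u_\ell(\theta'))^2\geq a^2/16.
\end{equation}

\step3 Define $x(\theta)=(\xi,\dots,\xi,\eta)$ with $\xi=e^{\ii\theta}$ and $\eta_\ell=-\kappa u_\ell(\theta)/2$. This point lies in $\X$ because $\kappa\leq a/4$. With primes marking values at $\theta'$,
\begin{align*}
M={}&D\sum_i|\xi_i-\xi_i'|^2\\
&+\sum_\ell\big[(\eta_\ell-\eta_\ell')^2+\kappa(\eta_\ell-\eta_\ell')(G_\ell(\xi)-G_\ell(\xi'))\big]\\
&+\kappa\sum_\ell\big[\eta_\ell\langle\nabla G_\ell(\xi),\xi-\xi'\rangle+\eta_\ell'\langle\nabla G_\ell(\xi'),\xi'-\xi\rangle\big].
\end{align*}
Every summand depends on a single block, so $2^o$ applies to it.
\begin{itemize}
\item By (\ref{means}), the first line contributes $2(1-\rho^2)m\leq4\tau m$.
\item Each summand in the second line is at most $-\kappa^2(u_\ell-u_\ell')^2/4$, since $(u_\ell-u_\ell')(G_\ell(\xi)-G_\ell(\xi'))\geq(u_\ell-u_\ell')^2$. By (\ref{move}), this line contributes at most $-\kappa^2a^2m/64$.
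\item By (\ref{means}) and Euler's identity, each bracket in the third line has expectation $10(1-\rho^2)\E[\eta_\ell G_\ell(\xi)]\leq0$.
\end{itemize}
By (\ref{param}) and $m\geq N/4$, we get $\cL(M)\leq-\kappa^2a^2m/128\leq-2\gamma\delta^2N$. This is (c).\qed

\appendix
\section{Derivations for Section \ref{poly}}\label{appA}
Label the sites by pairs $(j,s)$ with $j\leq w$ and $s\leq\nu$. Let $J=wD$, and take independent uniform permutations $\pi_{qj}$ of $\{1,\dots,\nu\}$ for $q\leq J$ and $j\leq w$. The blocks are
$$\{(j,\pi_{qj}(s)):j\leq w\},\qquad q\leq J,\ s\leq\nu.$$
There are $J\nu=m$ of them, and each site lies in $J$ blocks. We assume $D\geq9w^3$. The value of $D$ is fixed in $4^o$, in terms of $\Delta$ alone.

\step1 {\sl Verifying (\ref{expand}).} Fix a set $H$ of $h\leq\nu/2$ blocks, and reveal its $wh$ sites one at a time. Each repeats an earlier one with conditional probability at most $2h/\nu$, and $\ex(H)$ is the number of repeats. The probability that some set of $h$ blocks violates (\ref{expand}) is thus at most
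$$(eJ\nu/h)^h\,2^{wh}(2h/\nu)^{9h/8}\leq\big[2^{w+2}eJ(h/\nu)^{1/8}\big]^h.$$
For small $\sigma=\sigma(\Delta,D)$ this is at most $10^{-h}$ for all $h\leq\sigma n$. So (\ref{expand}) holds with probability at least $8/9$.

\step2 {\sl Mixing.} For $j\neq j'$, the matrix counting the blocks through $(j,s)$ and $(j',s')$ is a sum of $J$ independent uniform permutation matrices. For fixed $J$, its norm on the vectors with zero sum tends in probability to $2\sqrt{J-1}$ as $\nu\to\infty$. This is \cite[Theorem 2]{BC}, applied to random lifts of two vertices joined by $J$ edges.

For large $\nu$ we can therefore fix permutations for which (\ref{expand}) holds and all these norms are at most $3\sqrt J$. Since $3w\sqrt J\leq D$, for all nonnegative $y,y'\in\R^n$ we get
\begin{equation}\label{mix}
\sum_\ell\sum_{i\neq i'\in B_\ell}y_iy'_{i'}\leq D\big(w^2|y|_1|y'|_1/n+|y||y'|\big).
\end{equation}

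\step3 {\sl Large entries.} We shall show that for an absolute constant $C$, whenever $|\xi_i|\leq\sqrt2$ for all $i$ and $v\in\C^n$,
\begin{equation}\label{der}
\sum_\ell(G_\ell'(\xi)[v])^2\leq CD|v|^2,\qquad\sum_\ell|G_\ell''(\xi)[v,v]|\leq CD|v|^2.
\end{equation}
This implies (\ref{hess}). The second derivative of $P_0$ along a unit vector $(v^1,\dots,v^D,u)$ is $2\sum_\ell u_\ell G'_\ell[v]+\sum_\ell\eta_\ell G_\ell''[v,v]$, where $v$ is the mean of the $v^j$. Since $D|v|^2\leq1$, its magnitude is at most $2\sqrt C+C$.

To prove (\ref{der}), normalize $|v|^2=n$. Write $v=v^-+v^+$, where $v^+$ keeps the entries of modulus greater than $w^2$. The vector $y_i=|v_i^+|$ has $|y|_1\leq n/w^2$. For any splitting of the blocks and any signs, (\ref{mix}) gives
$$\sum_\ell(G_\ell'[v^+])^2\leq{16\over\Delta}\sum_\ell\Big(\sum_{i\in B_\ell}y_i\Big)^2\leq{16\over\Delta}(w+2)m\leq112m.$$
Next, $G_\ell''[v,v]-G_\ell''[v^-,v^-]=G_\ell''[v^+,v+v^-]$. Using (\ref{mix}) with $y_i'=2|v_i|$, we get
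$$\sum_\ell|G_\ell''[v^+,v+v^-]|\leq2^{3/2}D(2n+2n)\leq12m.$$

\step4 {\sl Small entries.} It remains to treat vectors with $|v|^2\leq n$ and $|v_i|\leq w^2$. Split each block into quintuples uniformly at random and choose the signs at random, all independently. Put
$$Z_\ell(\xi,v)=(G_\ell'(\xi)[v])^2+|G_\ell''(\xi)[v,v]|,\qquad V_\ell=\sum_{i\in B_\ell}|v_i|^2.$$
Averaging over the signs gives $\E(G_\ell'[v])^2\leq80V_\ell/\Delta$. Two given sites of $B_\ell$ share a quintuple with probability $4/(w-1)\leq1/\Delta$, so similarly $\E(G_\ell''[v,v])^2\leq160V_\ell^2/\Delta^2$. Hence
$$\sum_\ell\E Z_\ell\leq93J|v|^2/\Delta\leq465m.$$
The $Z_\ell$ are independent. They are bounded, and Lipschitz in $(\xi,v)$ for the uniform norm, with constants depending only on $\Delta$. Take a net of $\exp(C_1(\Delta)n)$ admissible pairs $(\xi,v)$ such that passing to the net changes each $Z_\ell$ by at most $1$. By Hoeffding's inequality, $\sum_\ell Z_\ell>466m$ at a given point has probability at most $\exp(-Dn/C_2(\Delta))$. For $D>C_1C_2$, some choice of splittings and signs therefore gives $\sum_\ell Z_\ell\leq467m$ at all admissible pairs. Together with $3^o$, this proves (\ref{der}).\qed

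\section{Verifying Lemma \ref{approx}}\label{appB}
The notation of this appendix is local. We first find a rough factorization by a recursion similar to that of \cite{KL}, and then correct it by a quadratically convergent iteration.

\step1 {\sl Factors.} A {\sl factor} $H$ is an $r$-tuple of bounded functions on $\TT^n$ with values in a separable Hilbert space. Its pointwise Gram matrix is denoted by $[H]$. A matrix function is viewed as a factor through its rows. Matrix functions $C$ act on factors, and $[CH]=C[H]C^T$.

Let $I$ contain each site independently with probability $1-e^{-t}$, and let $\zeta$ be uniform on $\TT^n$. Define $V_tH(\theta)$ as the square integrable function $(I,\zeta)\mapsto H(\theta_{I^c},\zeta_I)$. Then $V_tH$ is a factor with $[V_tH]=T_t[H]$. Split it as $V_t^{\leq b}H+V_t^{>b}H$, where the first term collects the Hoeffding components of order at most $b$ in $\zeta$. The two terms are orthogonal, so their Gram matrices add up to $T_t[H]$.

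For $0<h\leq t$, $t'>0$ and $s,b,b'\geq0$ we have, with $0^0=1$,
\begin{equation}\label{two}
[V_{t'}^{>b'}V_sV_t^{\leq b}H]\preceq(1-h/t)^{-b}(1+h/t')^{-b'}\,T_{t+s+t'}[H].
\end{equation}
\begin{quote}
Indeed, condition on the union of the random sets belonging to $V_t,V_s,V_{t'}$. Classify each site of the union by the first of these three sets which contains it. The classes are independent, with probabilities $q_1,q_2,q_3$ such that $q_1/q_3\geq t/t'$. Expand $H$ into Hoeffding components in the resampled variables. Then $T_{t+s+t'}[H]$ is the expected sum of the Gram matrices of these components.

On the left of (\ref{two}), the component indexed by $S$ is weighted by the probability that $S$ has at most $b$ sites in the first class and more than $b'$ in the third. With $u=1-h/t$ and $v=1+h/t'$, this probability is at most $u^{-b}v^{-b'}(q_1u+q_2+q_3v)^{|S|}$. The last bracket is at most $1$.
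\end{quote}
Let $K\geq7$, $L=2^K$ and $M=CL/\tau$, where $C$ is a large absolute constant. For $1\leq i\leq K$ put
$$t_i={\tau\over2i(i+1)},\qquad b_i=t_iM\Big(1+{1\over i}\Big),\qquad s={1\over L}\Big(\tau-\sum_{j=1}^Kt_j\Big).$$
Note that $\tau/(2L)\leq s\leq t_K$.

\step2 {\sl A rough factorization.} Put $A_0=A$, $U_j=T_sA_j$ and $A_{j+1}=U_j-4^jU_j^2$. By induction $0\preceq A_j\preceq4^{-j}I$. Also $A_{j+1}^2\preceq U_j^2$, as these matrices commute. Define
$$Q_{K+1}=4^{-L}I+\sum_{j<L}4^jT_{(L-1-j)s}(U_j^2)=T_{Ls}A+(4^{-L}I-A_L),$$
and $Q_i=T_{t_i}Q_{i+1}$ for $i\leq K$. All $Q_i$ are positive definite, and
$$0\preceq Q_1-T_\tau A\preceq4^{-L}I.$$

Let $H_{K+1}$ be the orthogonal sum of the factors $2^{-L}I$ and $2^jV_{(L-1-j)s}U_j$, $j<L$. Then $[H_{K+1}]=Q_{K+1}$. The factor $U_j$ arises from $V_s^{\leq0}A_j$ by averaging over the random set. This is a contraction of the Hilbert space which does not depend on $\theta$, so it can only decrease the left side of (\ref{two}). Taking there $b=0$ and $h=t=s$, we obtain
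\begin{equation}\label{start}
[V_{t_K}^{>b_K}H_{K+1}]\preceq(1+s/t_K)^{-b_K}\,T_{t_K}\sum_{j<L}4^jT_{(L-j)s}(A_j^2)\preceq5e^{-C/4}Q_K.
\end{equation}
In the last step, the term with $j=0$ is at most $Q_{K+1}$ because $A^2\preceq A$. The other terms add up to at most $4Q_{K+1}$ because $A_j^2\preceq U_{j-1}^2$.

\step3 {\sl Correction.} Let $\epsilon_i=\frac14\exp(-2^{K-i})$. For $i=K,\dots,1$ we construct factors $Y_i=V_{t_i}^{\leq b_i}H_{i+1}$ and $H_i$ such that
\begin{equation}\label{ind}
(1-\epsilon_i)Q_i\preceq[Y_i]\preceq Q_i,\qquad[H_i]=Q_i,\qquad[H_i-Y_i]\preceq\epsilon_i^2Q_i.
\end{equation}
Once the first relation holds, put $B=Q_i^{-1/2}[Y_i]Q_i^{-1/2}$ and
$$H_i=Q_i^{1/2}B^{-1/2}Q_i^{-1/2}Y_i.$$
Then $[H_i]=Q_i$ and $[H_i-Y_i]=Q_i^{1/2}(I-B^{1/2})^2Q_i^{1/2}$, which gives the other two relations.

For $i=K$ the first relation follows from (\ref{start}) when $C$ is large. For $i<K$,
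$$Q_i-[Y_i]=[V_{t_i}^{>b_i}H_{i+1}]\preceq2[V_{t_i}^{>b_i}Y_{i+1}]+2\epsilon_{i+1}^2Q_i.$$
Bound the first term by (\ref{two}), with no middle operator and with $t=t_{i+1}$, $t'=t_i$ and $h=\lambda t/6$, where $\lambda=1/(i(i+1))$. For $0\leq x\leq1/2$ we have $-\ln(1-x)\leq x+x^2$ and $\ln(1+x)\geq x-x^2/2$. Hence $[V_{t_i}^{>b_i}Y_{i+1}]\preceq p_iQ_i$ with
$$\ln p_i\leq-M\lambda h+{3Mh^2\over t}=-{M\lambda^2t\over12}\leq-{C\,2^K\over24(i+2)^6}.$$
The sequence $(i+2)^62^{-i}$ is bounded, so a large absolute $C$ ensures $p_i\leq\epsilon_i/4$. Since $2\epsilon_{i+1}^2=\epsilon_i/2$, the induction is complete. In particular,
\begin{equation}\label{close}
\|[Y_1]-T_\tau A\|\leq e^{-L/2}\quad\hbox{everywhere on }\TT^n.
\end{equation}

\step4 {\sl Analytic continuation.} Let $g$ be one of the $r$ functions forming $Y_1/\sqrt2$, so that $|g|\leq1$. Define $R>1$ by $R^{-2}=(1+e^{-t_1})/2$. The component of $H_2$ indexed by $S$ survives in $Y_1$ with probability
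$${\rm Prob}\{|S\cap I|\leq b_1\}\leq2^{b_1}\E\,2^{-|S\cap I|}=2^{b_1}R^{-2|S|},$$
and then has order at most $|S|$ in $\theta$. By orthogonality, $\sum_SR^{2|S|}\|g_S\|_2^2\leq2^{b_1}$.

Consider $g_z=\sum_Sz^{|S|}g_S$ for complex $z$. We have $|g_z|\leq1$ pointwise for $z\in[0,1]$, and $\|g_z\|_2^2\leq2^{b_1}$ for $|z|=R$. Let $\omega_z$ be the restriction to the circle $|z|=R$ of the harmonic measure of $\{|z|<R\}\setminus[0,1]$. Choose a simply connected neighborhood ${\cal U}\subset\{|z|<R\}$ of $[0,1]$, depending only on $\tau$, on which the mass of $\omega_z$ is at most $1/2$.

For $z\in{\cal U}\setminus[0,1]$, let $\bar\omega_z$ be $\omega_z$ normalized to mass one. The function $\ln^+|g_z(\theta)|$ is subharmonic in $z$ and vanishes on $[0,1]$. Thus
$$4\ln^+|g_z(\theta)|\leq\int2\ln^+|g_{z'}(\theta)|\,d\bar\omega_z(z').$$
Jensen's inequality and integration over $\theta$ give $\|g_z\|_4^4\leq1+2^{b_1}$ throughout ${\cal U}$.

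\step5 {\sl Truncation.} Let $\psi$ map the unit disk conformally onto ${\cal U}$, with $\psi(0)=0$ and $\psi(u_0)=1$. In the Taylor expansion of $u\mapsto g_{\psi(u)}$, the coefficient of $u^j$ has order at most $j$. Truncate the expansion after $u^d$, evaluate at $u_0$, and take the real part. By Cauchy's estimates, the result differs from $g$ in $L^4$ by at most
$$(1+2^{b_1})^{1/4}\,|u_0|^{d+1}/(1-|u_0|).$$
Here $b_1=CL/2$, and $|u_0|<1$ depends only on $\tau$. Let $L$ be the largest power of two not exceeding $c'd$, with $c'=c'(\tau)>0$ small. For large $d$ the error is then at most $e^{-L}$. Multiply these approximations by $\sqrt2$ and call them $g_1,\dots,g_r$. By H\"older's inequality and (\ref{close}),
$$\|T_\tau A_{pq}-\langle g_p,g_q\rangle\|_2\leq e^{-L/2}+6e^{-L}\leq e^{-cd}$$
for some $c=c(\tau)>0$ and all large $d$.\qed

\end{document}
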